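# Exactly Which Experiments Identify Causal Effects When Only the Response Is Observable

Claude

*Autonomous unpublished manuscript*

Wang et al. (2020) ask how few experiments are needed to learn the causal effects on a response $Y$ when observational data cover every variable but experiments record only $Y$. Their method excludes hidden confounders and assumes interventional faithfulness. This paper drops both assumptions and determines exactly which response-only experiments make which others unnecessary. The given graph may be any acyclic graph with hidden confounders, or any chain graph whose undirected edges have unknown direction and may be confounded.

An effect turns out to be identifiable exactly when a simple game can be won. With observational data, the length of the shortest win is the exact worst-case factor by which experimental error is amplified. There is a unique minimal design for learning all joint effects, and it can be exponentially smaller than any design justified by do-calculus. For an arbitrary list of experiments, deciding identifiability is PSPACE-complete.

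Part A fixes notation. Part B states the results and compares them with earlier work. Part C shows how an identified effect is recovered. Part D contains the remaining proofs, and Part E states the limits of the results.

## Part A: Preliminary

This part describes the models and the data.

Let $V$ be a finite set of variables containing $Y$. The given graph $G$ on $V$ is of one of two kinds.

- An *acyclic directed mixed graph (ADMG)* has directed and bidirected edges and no directed cycle. A *model* of it has independent latent variables, one for each vertex and one for each bidirected edge. Each variable is a function of its parents and its incident latent variables, and may ignore any of them.
- A *chain graph* has directed and undirected edges and no partially directed cycle. A *completion* is an ADMG obtained by replacing each undirected edge with a bidirected edge and one directed edge. A model of the chain graph is a model of any completion. An essential graph is a chain graph (Andersson et al., 1997), and its models include those of every DAG in its Markov equivalence class.

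In all graphical definitions, an undirected edge counts as a bidirected edge and as a directed edge in both directions. Paths are directed. Variables have finite ranges, which are not fixed in advance. All models are *positive*: $P(x)>0$ for every joint value $x$.

Variables that are not intervened on are called *open*. For $U\subseteq V$, put $Q[U](x)=P(x_U\mid do(x_{V\setminus U}))$. This is positive and depends only on the values of $U$ and its parents. The *districts* of $U$ are the connected components of $G[U]$ under bidirected edges. By Tian & Pearl (2002),

$$Q[U]=\prod_{C\text{ a district of }U}Q[C].\tag{1}$$

A set $A\ni Y$ is *rooted* if each of its vertices has a path to $Y$ inside $A$. For such a set, put

$$R_A(y\mid x)=P(y\mid do(x_{V\setminus A}))=\sum_{x_{A\setminus\{Y\}}}Q[A](x).$$

For $S\not\ni Y$, let $A(S)$ be the largest rooted subset of $V\setminus S$. All parents of $A(S)$ lie in $A(S)\cup S$, so $P(y\mid do(x_S))=R_{A(S)}(y\mid x)$. We therefore name both effects and response-only experiments by rooted sets.

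The data have two parts, each available at all intervention values.

- The *full studies* give $Q[U]$ for $U$ in a fixed family $\mathcal F$. The main case is observational data, $\mathcal F=\{V\}$, but any family is allowed.
- The *response-only experiments* give $R_B$ for $B$ in a family $\mathcal R$ of rooted sets.

A rooted set $A$ is *identifiable from* $\mathcal R$ if any two models of $G$ with the same ranges and the same data have the same $R_A$.

Let $C$ be connected by bidirected edges. A *hedge* for $C$ is a set $H\supsetneq C$, connected by bidirected edges, in which every vertex has a path to $C$ inside $H$. We call $C$ *known* if some $U\in\mathcal F$ contains $C$ and contains no hedge for $C$. Otherwise $C$ is *unknown*.

**Lemma 1** (after Tian & Pearl (2002)). *If $C$ is known, the full studies determine $Q[C]$. Whether $C$ is known can be decided in polynomial time.*

*Proof.* For an ADMG, Tian and Pearl show that $Q[H]$ determines $Q[W]$ when $W$ is a district of $H$, and when $W\subseteq H$ contains all its parents in $H$. Start from $H=U$. Alternately shrink $H$ to the ancestors of $C$ in $G[H]$ and to the district containing $C$. Every hedge in $U$ survives each step, and the final set is either $C$ or a hedge.

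In a chain graph, $U\supseteq C$ contains no hedge exactly when $C$ is a district of $U$. Order the chain components topologically, and let $W$ be the part of $U$ in components before that of $C$. In every completion, $W$ and $W\cup C$ contain their parents in $U$, and $Q[C]=Q[W\cup C]/Q[W]$. □

## Part B: The Flip Criterion

This part defines the game, states the four theorems and illustrates them.

**Definition 1** (Closed set). Let $A$ be rooted. A set $B$ with $Y\in B\subseteq A$ is *closed in* $A$ if no directed edge goes from $B$ to $A\setminus B$ and no bidirected edge joins these two sets.

A closed set is rooted and is a union of districts of $A$.

**Definition 2** (Flip game). Let $K$ be the set of unknown districts of $A$. For $B$ closed in $A$, let $K_B$ consist of those contained in $B$. A *state* is a vector $z\in\{0,1\}^K$. A *move* chooses $B\in\mathcal R$, closed in $A$, such that $z$ is constant on $K_B$, and flips all coordinates in $K_B$. The *flip distance* $D=D(A,\mathcal R)$ is the least number of moves from $\mathbf 0$ to $\mathbf 1$. It is $0$ if $K=\emptyset$ and $\infty$ if $\mathbf 1$ cannot be reached.

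**Theorem 1.** *$A$ is identifiable from $\mathcal R$ if and only if $D<\infty$.*

Write $\|R_B-R'_B\|$ for the total variation distance, maximized over intervention values.

**Theorem 2.** *Let $0<D<\infty$.*

1. *If two models agree on the full studies and $\|R_B-R'_B\|\le\varepsilon$ for all $B\in\mathcal R$, then $\|R_A-R'_A\|\le D\varepsilon$.*
2. *If $\mathcal F=\{V\}$, no smaller constant can replace $D$. Moreover, estimating $R_A$ within $\varepsilon\le1/10$ with probability $2/3$ takes $\Omega(D^2/\varepsilon^2)$ samples from $\mathcal R$ in the worst case. This holds even if $P$ is known and sampling is adaptive.*

**Definition 3** (Prime set and basis). A rooted set $A$ is *prime* if it has an unknown district from which every vertex of $A$ can be reached inside $A$, following directed edges forward and bidirected edges. The *basis* of a family $\mathcal T$ of rooted sets consists of those $A\in\mathcal T$ that are not identifiable from $\mathcal T\setminus\{A\}$.

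**Theorem 3.**

1. *A design $\mathcal R\subseteq\mathcal T$ identifies every member of $\mathcal T$ if and only if it contains the basis. Hence the basis is optimal for every choice of nonnegative costs. If $G$ is an ADMG, there is a model on which every correct adaptive strategy using experiments from $\mathcal T$ runs the whole basis.*
2. *For the family of all joint effects, the basis consists of the prime sets.*
3. *For the family of single-variable effects $A(\{X\})$, where $X\ne Y$ has a path to $Y$, the basis is computable in polynomial time. It consists of the members $A$ such that $K\neq\emptyset$ and no other member $B$ closed in $A$ has $K_B=K$.*

**Theorem 4.** *Deciding whether $A$ is identifiable from $\mathcal R$ is PSPACE-complete, even for $\mathcal F=\{V\}$. There are instances with $6n+7$ variables, $2n+3$ experiments and $D=2^{n+1}+1$.*

For an example, let $G_k$ have edges $X_i\to M_i\to Y$ and $X_i\leftrightarrow M_i$ for $i=1,\dots,k$, and let $\mathcal F=\{V\}$. For $I\subseteq\{1,\dots,k\}$, put $A_I=\{Y\}\cup\{M_i:i\in I\}$. The joint effect of all the $X_i$ is $A_{\{1,\dots,k\}}$. Its unknown districts are the singletons $\{M_i\}$, and the experiment $A_I$ flips the coordinates in $I$. The essential graph with edges $X_i-M_i\to Y$, $k\ge2$, gives the same game.

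For $k=3$, the experiments $A_{\{1,2\}}$, $A_{\{2\}}$ and $A_{\{2,3\}}$ identify the joint effect:

$$000\to110\to100\to111.$$

Without $A_{\{2\}}$, only $110$ and $011$ can be reached from $000$, so the effect is not identifiable.

The prime sets of $G_k$ are the sets $A_{\{i\}}$. Thus $k$ experiments determine all joint effects. Proposition 5 shows that do-calculus needs at least $2^k-1$.

We now compare with earlier work. For $\mathcal R=\emptyset$, Theorem 1 is the known criterion for a single outcome (Shpitser & Pearl, 2006; Huang & Valtorta, 2006; Lee et al., 2019; Kivva et al., 2022). For studies that record only some variables, Lee & Bareinboim (2020) and Tikka et al. (2021) give sound algorithms without a general completeness guarantee. Lee & Shpitser (2020) prove completeness for ancestral recorded sets, which covers a response-only experiment only if it fixes every parent of $Y$. Kivva et al. (2026) show that do-calculus is incomplete for general inputs.

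The closest precursor is the pseudoinverse criterion of Lee & Bareinboim (2021). It rests on the identity $a^\top Fb=(a^\top F)F^{+}(Fb)$, which in $G_2$ is the play $00\to10\to11$. Theorem 1 extends this to plays of any length and shows that nothing further can be identified.

Optimal designs have been studied for fully recorded experiments (Kandasamy et al., 2019; Akbari et al., 2022). Wang & Zhou (2021) use response-only experiments with latent variables to learn the structure needed for back-door adjustment.

## Part C: The Estimation of Causal Effects

This part shows why a winning play determines the effect. The proof is a hybrid argument, of the kind used in cryptography.

**Lemma 2.** *Let two models agree on the full studies. If the moves $B_1,\dots,B_d$ lead from $\mathbf 0$ to $\mathbf 1$, then*

$$\|R^0_A-R^1_A\|\le\sum_{j=1}^d\|R^0_{B_j}-R^1_{B_j}\|,$$

*where the superscript names the model.*

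*Proof.* For a state $z$, set $z_C=0$ on the known districts and define

$$h_z=\sum_{x_{A\setminus\{Y\}}}\ \prod_{C\text{ a district of }A}Q^{z_C}[C].$$

By (1) and Lemma 1, $h_{\mathbf 0}=R_A^0$ and $h_{\mathbf 1}=R^1_A$.

Let the move $B$ join $z$ to $z'$, with $z=0$ on $K_B$. No vertex of $B$ is a parent of a vertex of $A\setminus B$. So the product $\pi=\prod_{C\subseteq A\setminus B}Q^{z_C}[C]$ does not depend on $x_B$, and

$$h_z-h_{z'}=\sum_{x_{A\setminus B}}\pi(x)\,\big(R^0_B-R^1_B\big)(\cdot\mid x).\tag{2}$$

The weight $\pi$ is a probability distribution in $x_{A\setminus B}$. Indeed, it is the law obtained when each district runs the equations of its assigned model on its own independent copy of the latent variables. These equations are acyclic. For an ADMG this is clear. For a chain graph, a cycle would use only undirected edges, so it would lie in one district, whose equations come from one completion.

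Hence $\|h_z-h_{z'}\|\le\|R^0_B-R^1_B\|$. Summing along the play gives the claim. □

To estimate $R_A$, choose any model that reproduces the full studies and matches the estimated experiments within $\varepsilon$, and report its effect. If the true model also matches within $\varepsilon$, the error is at most $2D\varepsilon$. Since (2) is linear, the experimental means of $Y$ suffice to identify its mean under $A$.

## Part D: Theoretical Guarantee

Part D.1 constructs the models behind the lower bounds and proves Theorems 1 and 2. Part D.2 proves Theorem 3 and the gap to do-calculus. Part D.3 proves Theorem 4.

### D.1: proof about causal effect identifiability

We construct two kinds of models. A *gate* makes every experiment that is not closed in $A$ uninformative. A *switch* stores one bit in an unknown district and hides it from the full studies.

In Lemmas 3 and 4, $G$ is an ADMG and $A$ is rooted. For $v\in A\setminus\{Y\}$, let $\mathrm{succ}(v)$ be the next vertex on a shortest path to $Y$ inside $A$. The *route* of $v$ is $v,\mathrm{succ}(v),\dots,Y$. Each variable is a tuple of coordinates, and a variable given no coordinates is constant.

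**Lemma 3** (Gate). *For every $\kappa\in(0,1)$ there is a model with $Y\in\{\pm1\}$, in which no equation reads $Y$, such that:*

1. *$\mathbb E[Y\mid do(x_{V\setminus B})]=0$ for all $x$ and all rooted $B$ not closed in $A$;*
2. *$\mathbb E[Y\mid do(x_{V\setminus A})]=\kappa$ for some $x$.*

*Proof.* Let $\mathcal E$ consist of the bidirected edges inside $A$ and the directed edges with head in $A$. Give each $e\in\mathcal E$ an independent fair sign $r_e$. For a bidirected edge, $r_e$ is its latent variable. For a directed edge, $r_e$ is a coordinate of its tail. Each $v\in A$ also has the coordinate

$$Z_v=n_v\prod_{w:\,\mathrm{succ}(w)=v}Z_w\prod_{e\in\mathcal E\text{ incident to }v}r_e,$$

where the $n_v$ are independent signs with mean $\kappa^{1/|A|}$. The model is positive, and $Y=Z_Y$.

Let a rooted set $B$ be the open set. Let $B'$ be the set of vertices of $A$ whose route lies in $B$. If $w\notin B'$ and $\mathrm{succ}(w)\in B'$, then $w\notin B$, so $Z_w$ is fixed. Expanding the recursion gives

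$$Y=\pm\prod_{v\in B'}n_v\prod_{e\in\mathcal E'}r_e,$$

where the leading sign is fixed and $\mathcal E'$ consists of the edges of $\mathcal E$ with exactly one end in $B'$.

The mean is zero unless every edge of $\mathcal E'$ is directed with tail outside $B$. Suppose this is so. Then no directed edge enters $B'$ from $B\setminus B'$, and $B=B'$ because $B$ is rooted. Also, no bidirected or outgoing directed edge joins $B'$ to $A\setminus B'$. So $B$ is closed in $A$, which proves item 1.

For item 2, take $B=A$ and set all intervened signs to $+1$. □

**Lemma 4** (Switch). *Let $C$ be an unknown district of $A$. There are models $N^0,N^1$ with the same ranges, in which no equation reads $Y$, and a real function $\psi$, such that:*

1. *the models agree on the full studies and differ only in the equations of $C$;*
2. *$\mathbb E_{N^b}[\psi(Y)\mid do(x_{V\setminus B})]=b$ for all $x$ and all $B\supseteq C$ closed in $A$.*

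*If $\mathcal F=\{V\}$, then for any $\delta>0$ the values of $\psi$ can be kept in $[-\delta,1+\delta]$.*

*Proof.* **Step 1: a circuit on a hedge.** This is the parity construction of Shpitser & Pearl (2006), taken over $\mathbb Z_q$.

Let $H$ be a hedge for $C$. Choose a spanning tree of bidirected edges of $H$, orient it arbitrarily, and give its edges independent uniform latent values $u_e\in\mathbb Z_q$. Let $\partial_v$ be the sum over edges entering $v$ minus the sum over edges leaving $v$. Then $(\partial_v)_{v\in H}$ is uniform on the vectors with sum zero.

For $w\in H\setminus C$, let $\mathrm{next}(w)$ be the next vertex on a shortest path to $C$ inside $H$. Put

$$s_v=\partial_v+\sum_{w:\,\mathrm{next}(w)=v}s_w\quad(v\in H),\qquad \sigma=\sum_{v\in C}s_v.$$

For $v\in H\setminus C$, $s_v$ is a coordinate of $v$. For $v\in C$, it is only computed inside the equation of $v$. By acyclicity, $Y\notin H\setminus C$. The circuit has two properties.

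(P1) *If $H$ is open, then $(s_v)_{v\in H}$ is uniform subject to $\sigma=0$.* This holds because $\partial\mapsto s$ is a bijection and $\sigma=\sum_{v\in H}\partial_v$. In particular, the coordinates on $H\setminus C$ are uniform.

(P2) *If the open set $B$ satisfies $C\subseteq B\subseteq A$, then $\sigma$ is uniform.* Some tree edge $e$ joins $C$ to a vertex of $H\setminus C$. That vertex lies outside $A$, since $C$ is a district of $A$. So $\sigma$ equals $\pm u_e$ plus terms not involving $u_e$.

**Step 2: hiding a bit.** We give each $v\in C$ a coordinate $t_v$ and put $\tau=\sum_{v\in C}t_v$. We will obtain two positive models satisfying item 1. Under every open set $B$ with $C\subseteq B\subseteq A$, they will have $P_{N^b}(\tau=0)=\mu_b$ for constants $\mu_0>\mu_1$. Fix a vertex $v_0\in C$ and a spanning tree $T$ of bidirected edges of $C$.

*The case $\mathcal F=\{V\}$.* Build one circuit on a hedge. Let $\partial'$ be formed like $\partial$, from fresh latent values on $T$. Put $t_v=s_v$ in $N^1$ and $t_v=\partial'_v$ in $N^0$. In both models, add to $t_{v_0}$ a noise $\xi$ with full support.

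By (P1), the two observational laws are equal and positive. Under $B$, we have $\tau=\xi$ in $N^0$, while $\tau$ is uniform in $N^1$ by (P2). So $\mu_0=P(\xi=0)$ and $\mu_1=1/q$. These can be made arbitrarily close to $1$ and $0$.

*General $\mathcal F$.* Let $U_1,\dots,U_h$ be the members of $\mathcal F$ containing $C$, where $h\ge0$. Each contains a hedge. Build independent circuits on these hedges with $q=2$. For $v\in C$, collect the values $s_v$ of the circuits in a vector $\mathbf s_v\in\mathbb Z_2^h$, and let $\boldsymbol\sigma$ be the sum of these vectors.

Each $v\in C$ privately draws a uniform $J_v\in\mathbb Z_2^h$. Each edge $e$ of $T$ carries a uniformly random latent table $\rho_e:\mathbb Z_2^h\to\mathbb Z_2$. Let $\xi$ be a private bit of $v_0$ with $P(\xi=1)=1/4$. In $N^b$, put

$$t_v=\sum_{e\in T\text{ incident to }v}\rho_e(J_v)+\langle J_v,\mathbf s_v\rangle+\mathbb 1[v=v_0]\big(\langle J_v,\mathbf 1\rangle+b+\xi\big).$$

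Condition on the latent values of the circuits. If $C'\subsetneq C$ is nonempty and open, some edge of $T$ has exactly one end in $C'$, so $\sum_{v\in C'}t_v$ is uniform. If all of $C$ is open, the tables make $\tau$ uniform unless all $J_v$ are equal, in which case they cancel. Averaging over the common value gives

$$\mathbb E[(-1)^\tau\mid\text{circuits}]=\tfrac12(-1)^b\,2^{-h(|C|-1)}\,\mathbb 1[\boldsymbol\sigma=\mathbf 1].\tag{3}$$

This has absolute value at most $1/2$. With (P1), it shows that both models are positive.

In a full study $U$, either $C\not\subseteq U$, or $U=U_j$ and $\sigma_j=0$ by (P1). In both cases every nonempty sum of open $t_v$ is conditionally uniform. Hence the open $t_v$ are jointly uniform and independent of the circuits, for either $b$. The models therefore agree on the full studies.

Under $B$, the vector $\boldsymbol\sigma$ is uniform by (P2). Then (3) gives $\mathbb E(-1)^\tau=(-1)^b2^{-h|C|-1}$, so $\mu_0>\mu_1$.

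**Step 3: sending the bit to $Y$.** Let $W$ be the union of the routes of the vertices of $C$. Give each $v\in W$ the coordinate

$$m_v=t_v+\sum_{w\in W:\,\mathrm{succ}(w)=v}m_w+\xi_v,$$

where $t_v=0$ for $v\notin C$. The independent noises $\xi_v$ equal $0$ with probability $1-\eta$ and are uniform otherwise, where $0<\eta<1$. This step is the same in both models, so it preserves item 1. It also preserves positivity.

A closed set $B\supseteq C$ contains $W$. Under $B$, therefore,

$$p_b:=P_{N^b}(m_Y=0)=\lambda\mu_b+(1-\lambda)/q,\qquad\lambda=(1-\eta)^{|W|}.$$

The function $\psi=(p_0-\mathbb 1[m_Y=0])/(p_0-p_1)$ satisfies item 2. If $\mathcal F=\{V\}$, we can let $p_0\to1$ and $p_1\to0$, and its two values then tend to $0$ and $1$. □

The *product* of several models of one ADMG runs them independently, so that each variable becomes a tuple. It is again a positive model, and its factors are independent under every intervention. For $f:\{0,1\}^K\to\mathbb R$, let $\tilde f$ be the multilinear extension of $f$.

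**Lemma 5.** *Let $G$ be an ADMG or a chain graph, $A$ a rooted set, $f:\{0,1\}^K\to\mathbb R$ and $\kappa\in(0,1)$. For all states $z$ and all small $|c|$, there are models $M(z,c)$ with common ranges and $Y\in\{0,1\}$ such that:*

1. *the full studies do not depend on $z$ and are affine in $c$;*
2. *$R_B(1\mid x)=1/2$ for every rooted $B$ not closed in $A$;*
3. *for $B$ closed in $A$,*
$$R_B(1\mid x)=\tfrac12+c\,\gamma\,\tilde f(z_{K_B},w),$$
*where $\gamma\in[-1,1]$ and $w\in\mathbb R^{K\setminus K_B}$ depend only on $B$ and $x$. For $B=A$ and some $x$, $\gamma=\kappa$.*

*If $\mathcal F=\{V\}$ and $\delta>0$, the entries of $w$ can be kept in $[-\delta,1+\delta]$. Any $c$ with $|c\tilde f|<1/2$ on $[-\delta,1+\delta]^K$ is then allowed.*

*Proof.* First let $G$ be an ADMG. Take the product of the gate and, for each $C\in K$, its switch $N^{z_C}$. Let $Z$ be the response of the gate, and let $\psi_C$ be the value of $\psi$ in the switch of $C$. No equation reads $Y$, so we may replace the tuple $Y$ by a bit that equals $1$ with probability

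$$\tfrac12+c\,Z\,\tilde f\big((\psi_C)_{C\in K}\big).$$

For the stated $c$, this lies in $(0,1)$, so the model is positive. Item 1 follows from Lemma 4. Independence and multilinearity give

$$R_B(1\mid x)=\tfrac12+c\,\mathbb E[Z]\,\tilde f\big((\mathbb E\psi_C)_{C\in K}\big).$$

Lemma 3 gives item 2 and the claim about $\gamma=\mathbb E[Z]$. Let $B$ be closed. If $C\in K_B$, then $\mathbb E\psi_C=z_C$. Otherwise $C$ is disjoint from $B$, so $\mathbb E\psi_C$ does not depend on $z_C$. This gives item 3.

Now let $G$ be a chain graph. List the vertices outside $A$ first, followed by those of $A$ in nonincreasing distance to $Y$ inside $A$. Direct every undirected edge forward in this list. The result is a completion $G^*$ in which $A$ is rooted and has the same districts and closed sets as in $G$.

The unknown districts of $A$ are also the same. If $C$ is a district of $U$, neither graph has a hedge for it in $U$. If $C\subseteq U$ is not, it has an undirected neighbor $v\in U\setminus C$. Then $v\notin A$, so $C\cup\{v\}$ is a hedge in both graphs.

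Apply the first part to $G^*$. Only item 2 needs checking. Let $B$ be rooted in $G$, and let $B^*$ be its largest subset rooted in $G^*$, so that $R_B=R_{B^*}$. It suffices to show that $B=B^*$ whenever $B^*$ is closed in $A$.

If not, some $v\in B\setminus B^*$ has an edge into $B^*$ in $G$. By maximality of $B^*$, this edge is undirected and points toward $v$ in $G^*$. Then $v$ follows a vertex of $A$ in the list, so $v\in A$. This contradicts the closedness of $B^*$. □

*Proof of Theorem 1.* If $D<\infty$, apply Lemma 2.

Suppose $D=\infty$. Let $f$ be $0$ on the states reachable from $\mathbf 0$ and $1$ elsewhere. For every $B\in\mathcal R$ closed in $A$,

$$\tilde f(\mathbf 1_{K_B},w)=\tilde f(\mathbf 0_{K_B},w).$$

This holds for Boolean $w$ because a move joins the two states. It then holds for all real $w$ by multilinearity. By Lemma 5, $M(\mathbf 0,c)$ and $M(\mathbf 1,c)$ have the same data. For $c\ne0$ and some $x$, their values of $R_A(1\mid x)$ differ by $c\kappa\ne0$. □

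*Proof of Theorem 2.* Item 1 is Lemma 2. For item 2, put

$$f(z)=\min\{\mathrm{dist}(\mathbf 0,z),D\}-D/2,$$

where distance is counted in moves. A move changes $f$ by at most $1$. A multilinear function on the unit cube attains its extremes at vertices. So, given $\theta\in(0,1]$, continuity provides $\delta>0$ such that

$$|\tilde f|\le D\quad\text{and}\quad|\tilde f(\mathbf 1_{K_B},w)-\tilde f(\mathbf 0_{K_B},w)|\le1+\theta$$

for all arguments in $[-\delta,1+\delta]$ and all closed $B\in\mathcal R$.

For small $c>0$, the models $M(\mathbf 0,c)$ and $M(\mathbf 1,c)$ differ by at most $c(1+\theta)$ on each experiment and by at least $c\kappa D$ on $A$. Letting $\theta\to0$ and $\kappa\to1$ shows that $D$ is optimal.

For the sample bound, take $\theta=1$, $\kappa=3/4$ and $c=3\varepsilon/D$. The two effects differ by more than $2\varepsilon$, so a successful estimator distinguishes the models. Each sample is a Bernoulli variable whose two possible parameters lie in $[1/5,4/5]$ and differ by at most $6\varepsilon/D$. It contributes at most $225\varepsilon^2/D^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give the bound. □

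### D.2: proof about intervention cost

*Proof of Theorem 3.* **Item 1.** Every basis member is necessary by definition. By Theorem 1, any other $A\in\mathcal T$ is identifiable from the members of $\mathcal T$ that are proper subsets of $A$. Induction on $|A|$ shows that the basis suffices.

Let $G$ be an ADMG. For each basis member $A$, choose models $M_A$ and $M'_A$ that agree on the full studies and on $\mathcal T\setminus\{A\}$ but differ on $A$. Let the true model be the product of all the $M_A$. Suppose a strategy skips $A$. Replacing the factor $M_A$ by $M'_A$ changes $R_A$ and changes nothing the strategy has seen. The strategy is therefore wrong on one of the two products.

**Item 2.** For $C\in K$, let $B_C$ be the smallest closed set containing $C$. It consists of the vertices reachable from $C$ as in Definition 3. If $A$ is prime, then $B_C=A$ for some $C$. No experiment other than $A$ can flip this coordinate, so $A$ is in the basis.

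Suppose $A$ is not prime. Then all $B_C$ are proper subsets of $A$, and we show that they win the game. Put $C$ and $C'$ in the same *block* if $B_C=B_{C'}$. If $C'\subseteq B_C$, then $B_{C'}\subseteq B_C$. Hence $K_{B_C}$ is the union of the block of $C$ and of blocks with strictly smaller sets.

We claim that, from any state that is constant on each block, the block of $C$ can be flipped with all other blocks unchanged. Use induction on $|B_C|$. First make every other block in $K_{B_C}$ agree with $C$. Then play $B_C$. Finally, restore those other blocks to their original values. This proves the claim, and flipping the blocks one at a time reaches $\mathbf 1$.

**Item 3.** Let $A=A(\{X\})$. If $A(\{X'\})\subsetneq A$, then $X\notin A(\{X'\})$, so $X'$ lies on every path from $X$ to $Y$.

Take two such vertices $X'$ and $X''$, occurring in this order on one path from $X$ to $Y$. Every path from $X'$ to $Y$ meets $X''$, since otherwise $X$ could reach $Y$ while avoiding $X''$. Thus $A(\{X''\})\subseteq A(\{X'\})$.

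The moves supplied by the other members are therefore nested. When $K\ne\emptyset$, they win exactly when the largest one flips all of $K$. By Lemma 1, this can be checked in polynomial time. □

We next compare this cost with that of do-calculus. A derivation by its three rules, marginalization, conditioning and the product rule expresses the effect through sums, products and quotients of data entries. Such an expression is differentiable wherever the entries are positive.

**Proposition 5.** *If $D\ge2$, do-calculus cannot derive $R_A$ from the data. On $G_k$ with observational data, it needs at least $2^k-1$ response-only experiments to derive all joint effects, although $k$ experiments identify them.*

*Proof.* Apply Lemma 5 with $f(z)=\prod_{C\in K}z_C$. The data of $M(z,c)$ form a vector $d+c\,e_z$, where $d$ is positive and does not depend on $z$.

Since $D\ge2$, the set $K$ is nonempty and no closed $B\in\mathcal R$ has $K_B=K$. Each entry of $e_z$ therefore ignores some coordinate of $z$, which gives

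$$\sum_z(-1)^{|z|}e_z=0.$$

A derivation would provide a differentiable function $\Phi$ with $\Phi(d+c\,e_z)=\tfrac12+c\kappa f(z)$. Differentiating at $c=0$ gives $\nabla\Phi(d)\cdot e_z=\kappa f(z)$. The alternating sum over $z$ yields $0=\pm\kappa$, a contradiction.

In $G_k$, a set $A_I$ with $I\neq\emptyset$ has $D\le1$ only if $A_I\in\mathcal R$. So do-calculus needs all $2^k-1$ such sets. By Theorem 3, the $k$ prime sets identify every effect. □

### D.3: proof about computational complexity

*Proof of Theorem 4.* The game can be built in polynomial time, and a state has at most $|V|$ bits. A winning play can be guessed move by move, so the problem is in PSPACE by Savitch's theorem.

For hardness, consider a *reversible system* on bits $1,\dots,n$. It has rules $t=1,\dots,m$, with $m\ge1$. Rule $t$ exchanges two distinct assignments $\alpha_t,\beta_t$ of the same subset of bits.

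Deciding whether a configuration $a$ can reach a configuration $b\ne a$ is PSPACE-hard, by the following theorem of Hearn & Demaine (2005). Take a graph of maximum degree three with edge weights in $\{1,2\}$, and call an orientation legal if every vertex has incoming weight at least $2$. It is PSPACE-complete to decide whether two legal orientations are connected by single-edge reversals through legal orientations. With one bit per edge, each legal reversal is a rule on at most five bits.

Add a bit numbered $0$ that appears in no rule and always has value $0$. Let $K$ consist of

- the literals $(j,0)$ and $(j,1)$ for $0\le j\le n$;
- a set of locks $L=\{\ell_1,\dots,\ell_m\}$;
- one further element $g$.

Write $[\gamma]$ for the set of literals of an assignment $\gamma$. For a configuration $c$, put $I_c=\{g\}\cup L\cup[c]$. The sets that may be flipped are

$$T_{t,\gamma}=\{g,\ell_t\}\cup[\gamma]\quad(\gamma\in\{\alpha_t,\beta_t\}),\qquad I_a,\qquad E_1=\{g\}\cup[b],\qquad E_2=K\setminus L.$$

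By the example in Part B, this game is realized on $G_{|K|}$ with $\mathcal F=\{V\}$.

Identify a state with its set of ones. Every flip set contains $g$. So a state containing $g$ can only lose a flip set that it contains, and any other state can only gain a flip set disjoint from it. This gives the following complete lists of neighbors.

| State | Neighbors |
|---|---|
| $I_c$ | $I_c\setminus T_{t,\gamma}$ for $\gamma$ agreeing with $c$; also $\emptyset$ if $c=a$, and $L$ if $c=b$ |
| $I_c\setminus T_{t,\gamma}$, with $\gamma$ agreeing with $c$ | $I_c$ and $I_{c'}$, where rule $t$ turns $c$ into $c'$ |
| $\emptyset$ | the flip sets |
| $T_{t,\gamma}$ or $E_1$ | $\emptyset$ |
| $E_2$ | $\emptyset$ and $K\setminus I_b$ |

In the second row, the sets of other rules are blocked by their locks. The sets $I_a$, $E_1$ and $E_2$ are blocked by the literal $(0,0)$.

Let $\Gamma$ consist of the states in the first two rows. Complementation in $K$, written with a bar, preserves adjacency. States of $\Gamma$ contain $(0,0)$ and their complements do not, so $\Gamma$ and $\overline\Gamma$ are disjoint. Apart from dead ends, every play from $\emptyset$ therefore stays within the two routes

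$$\emptyset - I_a\overset{\Gamma}{\cdots}I_b - L - K,\qquad\qquad \emptyset - E_2 - \overline{I_b}\overset{\overline\Gamma}{\cdots}\overline{I_a} - K.$$

Each rule application takes two moves. Hence $D=2r+3$, where $r\le\infty$ is the least number of rule applications from $a$ to $b$. By Theorem 1, the effect is identifiable exactly when $a$ can reach $b$.

For the last claim, use the Chinese rings puzzle. Rule $1$ flips bit $1$. For $2\le t\le n$, rule $t$ flips bit $t$ when bit $t-1$ is $1$ and bits $1,\dots,t-2$ are $0$. The configuration graph is the reflected Gray code, a path through all $2^n$ configurations. Taking its ends as $a$ and $b$ gives $D=2^{n+1}+1$, with $|K|=3n+3$ and $2n+3$ experiments. □

Together with Theorem 2, this gives identifiable effects whose estimation to constant accuracy needs exponentially many samples, even when the graph and the observational law are known exactly.

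## Part E: Scope of the Results

Identifiability here has its standard meaning, over all positive models with finite ranges. The counterexamples have a binary response but may give the other variables large ranges. With prescribed small ranges, rank conditions or generic parameters, the criterion remains sufficient but need not be necessary. The same is true for an essential graph when hidden confounding is ruled out.

An experiment means a set of targets tried at all its values. Whether a given set is prime can be tested in polynomial time, but the number of prime sets can be exponential. Graphs that mix undirected and bidirected edges, such as general partial ancestral graphs, are not covered.
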